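# Greedy equivalence search takes exponential time on sparse Gaussian DAG models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy equivalence search (GES) is consistent for distributions faithful to a directed acyclic graph (DAG). It has been open whether it runs in polynomial time when that DAG is sparse. We give a negative answer in three parts. First, its forward phase returns the complete graph on a well-conditioned Gaussian model with at most two parents per vertex. Second, on a model of maximum degree three that the PC algorithm learns in polynomial time, every penalty makes GES either incorrect or exponentially slow. Third, computing the output of GES is NP-hard under randomized reductions, even for faithful models of maximum degree three. The last two results follow from a construction that makes GES, run on such a model, simulate its run on an arbitrary covariance matrix.

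**Contents.** 1. Two standard algorithms and an open question. 2. Examples, a construction and lower bounds. 3. Proofs.

## 1. Two standard algorithms and an open question

This section recalls GES [4] and the PC algorithm [17], and then describes what is known about the running time of GES.

We begin with notation. Graphs have a vertex set $V$ of size $p$, and $\Pi_v$ is the parent set of $v$. A *class* is a Markov equivalence class of DAGs, represented by its completed partially directed graph (CPDAG). A DAG is *thin* if every vertex has at most two parents and at most three neighbors.

A Gaussian model on a DAG $G$ has the form $X=BX+e$. Here $B_{vu}=0$ unless $u\to v$, and the noise $e$ is centered with diagonal covariance $\Omega$. The covariance of $X$ is $\Sigma=\Lambda\Omega\Lambda^\top$, where $\Lambda=(I-B)^{-1}$. The model is *faithful* if the partial correlation $\rho(u,v\mid S)$ vanishes only when $S$ d-separates $u$ and $v$. We write $uS$ for $\{u\}\cup S$ and use three known facts.

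- **(F1)** Two DAGs are equivalent if and only if they have the same skeleton and v-structures [20].
- **(F2)** Equivalent DAGs are connected by reversals of *covered* edges, that is, edges $u\to v$ with $\Pi_v=\Pi_u\cup\{u\}$ [3].
- **(F3)** If $S$ does not d-separate $u$ and $v$ in $G$, then $\det\Sigma_{uS,vS}$ is a nonzero polynomial in the edge weights and noise variances [17, Chapter 3].

Both algorithms take a positive definite matrix $\hat\Sigma$, with partial correlations $\hat\rho$. It may be $\Sigma$ itself or the sample covariance $N^{-1}\sum_iX^{(i)}X^{(i)\top}$ of $N$ independent observations. For a penalty $\lambda\ge0$, the score of a DAG $D$ with $|D|$ edges is
$$-\tfrac12\sum_v\log\hat\Sigma_{vv\mid\Pi_v}-\lambda|D|.$$
It depends only on the class of $D$.

An *insertion*, *deletion* or *reversal* picks a member of the current class, changes one edge so as to obtain a DAG, and moves to the class of that DAG. Insertions can only destroy d-separations, and deletions can only create them. The *strength* of inserting or deleting $u\to v$ is $|\hat\rho(u,v\mid\Pi_v\setminus\{u\})|$. Put
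$$g(u,v\mid S)=-\tfrac12\log\bigl(1-\hat\rho(u,v\mid S)^2\bigr),\qquad \tau=\sqrt{1-e^{-2\lambda}}.$$
Inserting $u\to v$ changes the score by $g(u,v\mid\Pi_v)-\lambda$ [13, Lemma 5.1]. It therefore improves the score exactly when its strength exceeds the *threshold* $\tau$. The BIC has $\lambda=(\log N)/(2N)$, so that $\tau^2\le(\log N)/N$.

> **Algorithm 1 (GES [4]).** Start from the empty graph.
> 1. *Forward phase.* While some insertion has strength above $\tau$, apply a strongest insertion.
> 2. *Backward phase.* While some deletion has strength below $\tau$, apply a weakest deletion.

The standard implementation scores every class reachable in one step. Our results hold however ties are broken. Note that for $\tau\le\tau'$, a forward phase with threshold $\tau$ begins with an entire forward phase with threshold $\tau'$.

> **Algorithm 2 (PC [17]).** Start from the complete undirected graph.
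> 1. For $\ell=0,1,\dots$, as long as some vertex has more than $\ell$ neighbors, go through the ordered adjacent pairs $(v,u)$ and the sets $S$ of $\ell$ other neighbors of $v$. If $|\hat\rho(u,v\mid S)|$ is at most a given cutoff, remove $u-v$ and record $S$.
> 2. Declare an unshielded triple $u-w-v$ a v-structure if $w$ is not in the set recorded for $u,v$.

Chickering [4] noted that one step of GES can involve exponentially many operators. This is clear when the true DAG is complete. The question is whether it can happen when the true DAG is sparse.

Chickering and Meek [7] made the backward phase polynomial for bounded in-degree by pruning its operators. For the forward phase they assumed some polynomial substitute, such as returning the complete graph at once, and left practical alternatives with guarantees open. Nandy, Hauser and Maathuis [13] proved high-dimensional consistency under an assumed bound on the degrees reached by the forward phase. Later variants change the operators or the order in which they are applied [5, 10, 14].

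The known hardness results do not answer the question. The result of [6] concerns the global optimum for distributions that need not be faithful to a DAG on the observed variables. The lower bound of [21] needs a large undirected clique in the CPDAG under test. We know of no earlier superpolynomial lower bound on the running time of GES for faithful models of bounded in-degree.

## 2. Examples, a construction and lower bounds

This section has four parts: (1) two examples, (2) a lower bound with two parents per vertex, (3) two algorithms that embed a covariance matrix in a thin DAG, and (4) lower bounds for thin DAGs. Throughout, $C$ denotes an absolute constant that may change between statements. We write $\Sigma'\approx_t\Sigma$ if $(1-t)\Sigma\preceq\Sigma'\preceq(1+t)\Sigma$.

### 2.1. Examples

In both examples, the variables $e_v$ are independent standard Gaussians and $Z=\{z_1,\dots,z_m\}$ with $m\ge2$.

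**Example 1.** This example makes a common parent look like a common child. Let $V=\{a,b\}\cup Z$ and $\delta=1/(10\sqrt m)$, and set
$$X_a=e_a,\qquad X_b=X_a+e_b,\qquad X_z=\delta\bigl(X_b-(1-\delta/4)X_a\bigr)+e_z\quad(z\in Z).$$
The DAG has $2p-3$ edges. The dependence between $z$ and $b$ is stronger given $a$ than marginally. Hence GES inserts $z\to b$, although the true edge is $b\to z$.

**Example 2.** This example shows how observed variables can act as latent ones. It has $p=3m$ vertices. Let $X_{a_1}$ have a large variance, and set
$$X_{b_1}=X_{a_1}+e_{b_1},\quad X_{a_{i+1}}=X_{a_i},\quad X_{b_{i+1}}=X_{b_i},\quad X_{z_i}=X_{b_i}-X_{a_i}+e_{z_i}.$$
The DAG is thin and has treewidth two. The covariance of $X_Z$ is $I+\mathbf 1\mathbf 1^\top$, yet each single variable outside $Z$ is almost independent of $X_Z$. Algorithm 4 will turn this degenerate model into a faithful one.

### 2.2. A lower bound with two parents per vertex

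An *interleaved search* starts from the empty graph. Each step is either a strongest insertion, provided that it improves the score, or any deletion or reversal that strictly improves the score. The search may stop only when no insertion improves the score. The forward phase of GES and the initial search of XGES [14] are of this form.

**Theorem 1 (The forward phase can return the complete graph).** *The model of Example 1 is faithful. Its nonzero partial correlations, of all orders, exceed $1/(500p)$ in absolute value, and its covariance has condition number at most $14$.*

*Let $N\ge4\cdot10^8p^3$ and $\tau\le1/(800p)$, which includes the BIC. With probability at least $1-2e^{-p/2}$, the following statements hold.*

**(i)** *Every interleaved search visits a class from which insertions lead to at least $(p-2)2^{p-3}$ distinct classes.*

**(ii)** *The forward phase of GES returns the complete graph.*

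Theorem 1 shows that neither good conditioning nor early deletions and reversals prevent exponential work. Statement (i) also applies to LGES [10] without prior knowledge. That algorithm discards a pair only after finding an insertion that lowers the score, and no such insertion exists at the classes met in the proof of (i).

Two parents cannot be replaced by one. With one parent per vertex, the population forward phase is the algorithm of Chow and Liu [8]; see also [13]. We recall the argument in Subsection 3.2.

### 2.3. Two algorithms to embed a covariance matrix in a thin DAG

Let $V=Z\cup H$ be a partition, and let $\Gamma$ be a positive definite matrix indexed by $Z$.

**Definition 1.** A *circuit* for $\Gamma$ consists of a thin DAG $G$, a source $o\in H$, edge weights $B$, and noise variances $\omega_v\in[0,1]$ for $v\ne o$, such that:

- all entries of $\Lambda$ are at most $3$ in absolute value;
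- $\Lambda_{zo}=0$ for $z\in Z$, and $\Lambda_{ho}\ge1/2$ for $h\in H$;
- the covariance of $X_Z$ is $\Gamma$.

Example 2 is a circuit with $o=a_1$. A large noise at $o$ conceals each single variable of $H$ and cancels in $Z$. This is a Gaussian form of the masking used in private circuits [12].

> **Algorithm 3 (Build a circuit).**
>
> *Input:* a vector $d\in[0,1]^m$, and an $m\times k$ matrix $A$ with $s$ nonzero entries, no zero column, and $\sum_j|A_{ij}|\le1/2$ for every $i$.
> 1. Create a directed path of $k+2m$ *reference* vertices, starting at $o$, with weights $1$. Each reference vertex is used once below.
> 2. For each column $j$, create a directed path with weights $1$ from a reference vertex through new vertices $f_{ij}$, one for each $A_{ij}\ne0$. Give its first new vertex noise variance $1$.
> 3. For each row $i$, create a directed path with weights $1$ from a reference vertex through new vertices $u_{ij}$, one for each $A_{ij}\ne0$, to $z_i$. Add the edges $f_{ij}\to u_{ij}$ with weights $A_{ij}$.
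> 4. For each $i$, add an edge of weight $-(1+\sum_jA_{ij})$ from a reference vertex to $z_i$. Give $z_i$ noise variance $d_i$.
>
> All remaining $\omega_v$ are zero.

> **Algorithm 4 (Make a circuit faithful).**
>
> *Input:* a circuit for $\Gamma$, a number $\gamma\in(0,1]$ with $\Gamma\succeq\gamma I$, and a tolerance $t\in(0,1/6]$.
> 1. Set $M=36p/t$, $\ \nu=t\gamma/(36p^2)$, $\ r=t\nu/(120p^2M)$ and $Q=300p^42^p$.
> 2. Give $o$ noise variance $M^2$, and add $\nu$ to every other noise variance.
> 3. Add an independent uniform element of $\{r/Q,2r/Q,\dots,r\}$ to each edge weight and each noise variance.
> 4. Return the covariance matrix $\Sigma$ of the resulting model.

On rational inputs, both algorithms run in polynomial time. The next definition describes the DAGs that GES visits on their output.

**Definition 2.** A DAG is *screened* if it has no edge from $H$ to $Z$, and every vertex of $H$ with a parent in $Z$ also has a parent in $H$.

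The second condition makes every edge from $Z$ to $H$ protected in the sense of Andersson, Madigan and Perlman [2]. By (F1), every class induces a class on $Z$. The *restriction* of a run is its sequence of induced classes, with consecutive repetitions removed.

**Theorem 2 (Simulation).**

**(i)** *If $\Gamma=AA^\top+\operatorname{diag}(d)$ is positive definite, Algorithm 3 returns a circuit for $\Gamma$ with at most $3(m+s)$ vertices.*

*Now let $\Sigma$ be the output of Algorithm 4 on any circuit, and put $\kappa=(\gamma t/p)^C$.*

**(ii)** *With probability at least $9/10$, $\Sigma$ is faithful to $G$, and PC with cutoff $\kappa/2$ returns the class of $G$ after $O(p^4)$ tests on every $\hat\Sigma\approx_{\kappa/5}\Sigma$.*

**(iii)** *For every outcome $\Sigma$ and every $\hat\Sigma\approx_t\Sigma$, the partial correlations of $\hat\Sigma_{ZZ}$ are within $4t$ of those of $\Gamma$. If $\tau\ge3t$, the forward phase on $\hat\Sigma$ visits only classes of screened DAGs, and its restriction is an entire forward phase on $\hat\Sigma_{ZZ}$. If also $\tau\le1-3t$, the restriction of the whole run is a run of GES on $\hat\Sigma_{ZZ}$.*

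Theorem 2 says that GES can behave on a thin faithful model as it does on an arbitrary input. Indeed, after rescaling any $\Gamma$, we may take $A$ to be its Cholesky factor and $d=0$. This uses $O(m^2)$ vertices. Suppose that $\tau\in(0,1)$ is not an absolute partial correlation of $\Gamma$. For small $t$, all strict comparisons made by GES on $\Gamma$ are preserved, so the restriction is a run on $\Gamma$ itself.

### 2.4. Two lower bounds for thin DAGs

**Theorem 3 (Exponential time at degree three).** *For every $m\ge2$ there is a faithful Gaussian model on the DAG of Example 2, with $p=3m$, that has the following properties. If $N\ge256p^3$, then with probability at least $1-2e^{-p/2}$:*

**(i)** *for every $\tau\le9/(8p)$, which includes the BIC, the forward phase visits a class from which insertions lead to at least $2^{p/3}$ distinct classes;*

**(ii)** *for every $\tau>9/(8p)$, GES returns an incorrect class.*

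*If $N\ge p^C$, then PC with a suitable cutoff returns the correct class after $O(p^4)$ tests, with probability at least $1-2e^{-p/2}$.*

Theorem 3 leaves room for an implementation that finds a strongest insertion without listing all insertions. The next theorem addresses every implementation.

**Theorem 4 (Hardness of the greedy step).** *A randomized polynomial-time algorithm maps each loopless multigraph $F=(W,E)$ with $E\neq\emptyset$ to the following objects:*

- *a thin DAG $G$ on $p=O(|W|+|E|)$ vertices, with a vertex subset $Z\supseteq W\cup\{x,y\}$;*
- *the rational covariance matrix $\Sigma$ of a Gaussian model on $G$;*
- *rational numbers $t$ and $\tau_0<\dots<\tau_{|E|}$, all at least $p^{-C}$.*

*With probability at least $9/10$, the conclusions of Theorem 2(ii) hold with $\kappa\ge p^{-C}$. For every outcome and every $\hat\Sigma\approx_t\Sigma$, we have the following.*

**(i)** *If $\tau\le\tau_0$, the forward phase joins $x$ to a vertex of $Z$. In the first CPDAG in which it has done so, the parents of $y$ in $W$ form one side of a maximum cut of $F$.*

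**(ii)** *If $\tau=\tau_j$, then $x$ has a neighbor in $Z$ in the output of GES if and only if $F$ has a cut of size at least $j$. The same holds for the output of the forward phase.*

Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm computes an output of GES from $(\Sigma,\tau)$ for all $\Sigma$ faithful to a thin DAG. By (i), the same is true of the sequence of visited classes for arbitrarily small penalties. This includes the regime in which GES is correct. By Lemma 2 below, both statements of the theorem also hold with high probability for samples of polynomial size.

The reductions from 3-SAT to Max-Cut in [15, Chapter 9] have linear size. Together with the sparsification lemma [11], they show that the randomized exponential time hypothesis excludes time $2^{o(p)}$, up to factors polynomial in the input length. The standard implementation uses $2^pp^{O(1)}$ arithmetic operations, so its exponent has the optimal order under that hypothesis.

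These are worst-case results, and our models use near cancellations of inverse polynomial size. Example 1 is well conditioned but has two vertices of high degree, while our thin models are ill conditioned. We leave open the case in which the degree and the condition number are both bounded.

## 3. Proofs

We first give two lemmas on perturbations. The four theorems are then proved in the order in which they were stated.

### 3.1. Two lemmas used throughout

**Lemma 1.** *If $\Sigma'\approx_t\Sigma$ with $t<1$, then corresponding partial correlations differ by at most $2t$.*

*Proof.* Principal submatrices and Schur complements are monotone and homogeneous. So the relation $\approx_t$ passes to the $2\times2$ conditional covariance matrices.

Rescale the variables so that the matrix from $\Sigma$ has unit diagonal and off-diagonal entry $\rho$. The matrix from $\Sigma'$ then has diagonal entries in $[1-t,1+t]$. Its off-diagonal entry $c$ therefore satisfies $|c-\rho'|\le t$. Evaluating both quadratic forms at $(1,1)$ and $(1,-1)$ gives
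$$4|c-\rho|\le t(2+2\rho)+t(2-2\rho)=4t.\qquad\square$$

**Lemma 2.** *If $0<t<1$ and $N\ge36p/t^2$, the sample covariance satisfies $\hat\Sigma\approx_t\Sigma$ with probability at least $1-2e^{-p/2}$.*

*Proof.* With at least this probability, all singular values of an $N\times p$ standard Gaussian matrix lie within $2\sqrt p$ of $\sqrt N$ [9, Theorem II.13]. Apply this to the whitened sample, and use $2\sqrt{p/N}\le t/3$. $\square$

### 3.2. Proof of Theorem 1 stated in Subsection 2.2

We first compute the partial correlations. Put $w=e_b+(\delta/4)e_a$, so that $X_z=\delta w+e_z$. Write $\langle\cdot,\cdot\rangle$ for covariance.

Let $R\subseteq\{a,b\}$ and $S\subseteq Z$, and put $q=|S|\delta^2\le1/100$. A bar denotes the residual after regression on $X_R$. Conditioning further on $X_S$ amounts to observing $\bar w$ with noise of precision $q$. For $u,v$ in the span of $e_a$ and $e_b$, this gives
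$$\operatorname{Cov}(u,v\mid X_R,X_S)=\langle\bar u,\bar v\rangle-\frac{q\langle\bar u,\bar w\rangle\langle\bar v,\bar w\rangle}{1+q\|\bar w\|^2}.$$
Here $\|\bar w\|^2\le1.001$. For $u\in\{a,b\}\setminus R$ and distinct $z,z'\in Z\setminus S$, we obtain
$$\rho(z,u\mid R\cup S)=c_1\delta\,\frac{\langle\bar w,\bar X_u\rangle}{\|\bar X_u\|},\qquad\rho(z,z'\mid R\cup S)=c_2\delta^2\|\bar w\|^2,$$
with $c_1,c_2\in[0.98,1]$. The same formula gives $\rho(a,b\mid S)\ge0.7$.

Apply Lemma 2 with $t=\delta^2/32$, and assume that its event occurs. By Lemma 1, each partial correlation is estimated within $\delta^2/16$. Since $\delta\le1/10$, we get the following table.

| Pair | Conditioning set | Absolute value, without $c_1,c_2$ | Absolute sample value |
|---|---|---|---|
| $z,b$ | $aS$ | $\delta$ | $[0.97\delta,\ 1.01\delta]$ |
| $z,b$ | $S$ | $\delta(1+\delta/4)/\sqrt2$ | $[0.66\delta,\ 0.74\delta]$ |
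| $z,a$ | $bS$ | $\delta(1-\delta/4)/\sqrt2$ | $[0.66\delta,\ 0.74\delta]$ |
| $z,a$ | $S$ | $\delta^2/4$ | $[0.18\delta^2,\ 0.32\delta^2]$ |
| $z,z'$ | $S$ | $\delta^2(1+\delta^2/16)$ | $[0.9\delta^2,\ 1.1\delta^2]$ |
| $z,z'$ | $aS$ | $\delta^2$ | $[0.9\delta^2,\ 1.1\delta^2]$ |
| $z,z'$ | $bS$ | $\delta^2(1-\delta/4)^2/2$ | $[0.4\delta^2,\ 0.6\delta^2]$ |

The only zero partial correlations are $\rho(z,z'\mid\{a,b\}\cup S)$, and these are exactly the d-separations. All others exceed $0.24\delta^2>1/(500p)$ in absolute value. Their sample values exceed $\delta^2/8\ge\tau$.

Without the edges into $Z$, the singular values of $I-B$ lie in $[0.618,1.619]$. Those edges contribute a matrix of norm at most $\delta\sqrt{2m}<0.142$. So the condition number of $\Sigma$ is at most $(1.761/0.476)^2<14$.

**Proof of (i) of Theorem 1.** Call a DAG *regular* if:

- $b$ is a sink with parent set $aS$ for some nonempty $S\subseteq Z$;
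- $b$ is the only neighbor of $a$;
- there are no edges inside $Z$ unless $S=Z$.

Every edge at $b$ then lies in a v-structure. So regularity is a property of the class, by (F1).

The first step inserts $a-b$. Deleting or reversing this edge does not improve the score. By the table, the second step creates $a\to b\leftarrow z$, which is regular. We now examine the steps from a regular DAG.

*Deletions.* All deletions have strength above $\tau$, so none is applied.

*Reversals.* Reversing $z\to b$ changes the score by $g(z,b\mid\Pi_z)-g(z,b\mid\Pi_b\setminus\{z\})$. This is negative by the first two rows of the table.

Reversing $a\to b$ changes the score by $g(a,b\mid\emptyset)-g(a,b\mid S)$. Order $S$, and let $S_z$ be the set of predecessors of $z$. Expanding $\frac12\log(\hat\Sigma_{aa}/\hat\Sigma_{aa\mid bS})$ in two orders gives
$$g(a,b\mid\emptyset)-g(a,b\mid S)=\sum_{z\in S}\bigl[g(a,z\mid S_z)-g(a,z\mid bS_z)\bigr].$$
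This is negative by the third and fourth rows. The remaining reversals are inside $Z$ and preserve regularity.

*Insertions.* If $S\ne Z$, the vertices of $Z$ have no parents. The strongest insertions are then the missing edges $z\to b$, since only they belong to the first row. If $S=Z$ and $Z$ is not complete, some insertion inside $Z$ is available and has strength at least $0.9\delta^2$. An insertion between $a$ and $Z$ has strength at most $0.32\delta^2$. In both cases regularity is preserved, and the search cannot stop.

The score increases strictly, so the search reaches the regular class in which $Z$ is complete. Every ordering of $Z$ occurs in this class. For each $z\in Z$ and $T\subseteq Z\setminus\{z\}$, we can therefore insert $a\to z$ in a member with $\Pi_z=T$. The skeleton of the result determines $z$, and its v-structures at $z$ determine $T$. This gives $m2^{m-1}$ distinct classes. $\square$

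**Proof of (ii) of Theorem 1.** By the proof of (i), the forward phase visits the star $K$ whose edges are $a\to b$ and $z\to b$ for $z\in Z$.

Let $D$ belong to the final class of the forward phase. Suppose that $u$ and $v$ are nonadjacent in $D$, where $v$ is not an ancestor of $u$. Inserting $u\to v$ is allowed, so its strength is at most $\tau$. This forces $u,v\in Z$ and $b\in\Pi_v$.

The set $\Pi_v$ d-separates $u$ and $v$ in $D$, and hence in $K$. But $u\to b\leftarrow v$ is open in $K$ given any set containing $b$, a contradiction. $\square$

*The case of one parent.* Let $\hat\Sigma=\Sigma$ be faithful to a DAG of in-degree at most one. Its skeleton is a forest, and correlations multiply along paths. Suppose that the current class is a subforest without v-structures, and consider an insertion $u\to v$ of positive strength.

If $v$ has a parent $c$, then $c$ is not on the true path from $v$ to $u$. Hence
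$$\rho(u,v\mid c)^2=\rho_{uv}^2\,\frac{1-\rho_{vc}^2}{1-\rho_{uv}^2\rho_{vc}^2}<\rho_{uv}^2 .$$
Whether or not $v$ has a parent, some edge of the true path is still missing, since otherwise $u$ would be a descendant of $v$. That edge can be inserted with an empty conditioning set, by rerooting a component. This is strictly stronger than our insertion, unless our insertion is itself of this kind. By induction, the forward phase adds only true edges and creates no v-structures.

### 3.3. Proof of Theorem 2 stated in Subsection 2.3

We need three more lemmas. Put $\theta=1/(300p^4)$ and $\xi=\theta r$. A polynomial is *multi-affine* if it is affine in each variable. Its *top coefficient* is the coefficient of the product of all its variables.

**Lemma 3.** *Let $f$ be multi-affine in $k$ of the random parameters of Algorithm 4, with top coefficient $c$. Then $|f|\ge|c|\xi^k$ except with probability at most $3k\theta$.*

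*Proof.* An interval of length $2\xi$ contains at most $2\theta Q+1\le3\theta Q$ grid points. Write $f=x_kf_1+f_0$ and condition on the other variables. Then $|f|\ge\xi|f_1|$ except with probability at most $3\theta$. Apply induction to $f_1$. $\square$

Let $\pi_R(j,u)$ be the sum, over the directed paths from $j$ to $u$ that avoid $R$, of the products of their edge weights. The next lemma is a special case of the path expansions used in [18].

**Lemma 4.** *For $j,u\notin R$, we have $\det\Lambda_{uR,jR}=\pm\pi_R(j,u)$.*

*Proof.* In a topological order, $\Lambda_{RR}$ is unit triangular. Its Schur complement in $\Lambda$ is $((I-B)_{R^cR^c})^{-1}$, whose $(u,j)$ entry is $\pi_R(j,u)$. $\square$

**Lemma 5.** *Let $D$ be screened. Then every DAG equivalent to $D$ is screened. Moreover, replacing $D[Z]$ by an equivalent DAG on $Z$ gives a DAG equivalent to $D$.*

*Proof.* By (F2), it suffices for the first claim to reverse a covered edge $u\to v$. If $u\in Z$ and $v\in H$, then $\Pi_v=\Pi_u\cup\{u\}$ is a nonempty subset of $Z$, which Definition 2 excludes. If $u,v\in Z$, the result is clearly screened. If $u,v\in H$, then $v$ receives the old parent set of $u$, and $u$ gains a parent in $H$. So the result is again screened.

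For the second claim, the replacement creates no cycle, because no edge enters $Z$ from $H$. It preserves the skeleton and the v-structures, so (F1) applies. $\square$

**Proof of (i) of Theorem 2.** The DAG is thin by construction. It has $3m+k+2s\le3(m+s)$ vertices.

The total effect of any vertex on a reference vertex or on $f_{ij}$ is $0$ or $1$. In absolute value, its effect is therefore at most $3/2$ on $u_{ij}$ and at most $3$ on $z_i$.

The effect of $o$ is $1$ on the reference vertices and on each $f_{ij}$. On $u_{ij}$ it is $1$ plus a partial sum of row $i$, which is at least $1/2$. On $z_i$ it is canceled by step 4. If $w_j$ is the noise of the first new vertex of column $j$, then $X_{z_i}=\sum_jA_{ij}w_j+e_{z_i}$. So $X_Z$ has covariance $\Gamma$. $\square$

**Estimates used for (ii) and (iii).** Let $\Sigma^0=\Lambda\Omega\Lambda^\top$ be the covariance after step 2 of Algorithm 4, with partial correlations $\rho^0$. Since $\|\Lambda\|\le3p$ and $\Lambda_{Zo}=0$,
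$$\Gamma\preceq\Sigma^0_{ZZ}\preceq\Gamma+9p^2\nu I\preceq(1+t/4)\Gamma .$$

For $h\in H$, write $X_h/\Lambda_{ho}=e_o+Y_h$. The noise $e_o$ has variance $M^2$ and is independent of $(X_Z,Y_H)$. Also $\operatorname{Var}Y_h\le72p\le(tM/4)^2$. Let $S\subseteq Z$ and $z\in Z\setminus S$, and let $h,h'\in H$ be distinct. The conditional variance of $e_o+Y_h$ given $X_S$ is at least $M^2$. Hence
$$|\rho^0(h,z\mid S)|\le\frac t4,\qquad 1-\rho^0(h,h'\mid S)^2\le\frac{\operatorname{Var}(Y_h-Y_{h'})}{M^2}\le\frac{t^2}4 .$$

Step 3 replaces $(B,\Omega)$ by $(B+\Delta,\Omega')$, where $\|\Delta\|\le pr$ and $\Omega\preceq\Omega'\preceq(1+t/40)\Omega$. With $\Phi=\Omega^{-1/2}\Delta\Lambda\Omega^{1/2}$, we have
$$(I-B-\Delta)^{-1}\Omega^{1/2}=\Lambda\Omega^{1/2}(I-\Phi)^{-1},\qquad\|\Phi\|\le\frac{3p^2Mr}{\nu}=\frac t{40}.$$
It follows that $\Sigma\approx_{t/4}\Sigma^0$. In particular,
$$\Sigma_{ZZ}\approx_t\Gamma,\qquad\max_v\Sigma_{vv}\le20M^2.\tag{3.1}$$
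Applying Lemma 1 twice shows that every $\hat\Sigma\approx_t\Sigma$ satisfies
$$|\hat\rho(h,z\mid S)|\le3t,\qquad|\hat\rho(h,h'\mid S)|\ge1-3t\qquad(S\subseteq Z).\tag{3.2}$$

**Proof of (ii) of Theorem 2.** In this proof, $\Lambda$ and $\omega$ refer to the final model.

By (F3), faithfulness fails only if one of at most $p^22^p$ nonzero polynomials vanishes. Each has degree at most $2p^2$. A nonzero polynomial of degree $n$ vanishes on at most a fraction $n/Q$ of a product grid of side $Q$ [16]. So faithfulness fails with probability at most $1/150$.

Call $(u,v,S)$ *critical* if $|S|\le2$ and one of the following holds in $G$:

1. $u$ and $v$ are adjacent;
2. there is an unshielded non-collider $u-w-v$ with $w\notin S$;
3. there is a v-structure $u\to w\leftarrow v$ with $w\in S$.

We bound the critical partial correlations away from zero, a condition of the type called restricted strong faithfulness in [19]. The Cauchy–Binet formula gives
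$$\det\Sigma_{uS,vS}=\sum_{|T|=|S|+1}\det\Lambda_{uS,T}\,\det\Lambda_{vS,T}\prod_{j\in T}\omega_j .$$
For each critical triple we choose one set $T$ and read its coefficient from Lemma 4. Up to exchanging $u$ and $v$, the choices are as follows.

- If $u\to v$, or if $u\to w\to v$ with $w\notin S$, take $T=uS$. The coefficient is $\pm\pi_S(u,v)$.
- If $u\leftarrow w\to v$ with $w\notin S$, take $T=wS$. The coefficient is $\pm\pi_S(w,u)\pi_S(w,v)$.
- In case 3, put $R=S\setminus\{w\}$ and take $T=R\cup\{u,v\}$. The coefficient is $\pm\pi_{uR}(v,w)\pi_{vR}(u,w)$.

Each factor includes the path displayed in its case, and these paths have at most two edges in total. As a function of the weights on its displayed path, a factor is multi-affine. Its top coefficient is $1$, because no other path with the same endpoints contains all those edges. By Lemma 3, the coefficient of $T$ has absolute value at least $\xi^2$, except with probability at most $6\theta$.

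Now fix the edge weights and the $\omega_j$ with $j\notin T$. The determinant is multi-affine in the at most three remaining variables, and its top coefficient is the coefficient of $T$. So $|\det\Sigma_{uS,vS}|\ge\xi^5$, except with total probability at most $15\theta$.

There are at most $p^4$ critical triples, so this bound holds for all of them with probability at least $19/20$. By Hadamard's inequality and (3.1), they then satisfy
$$|\rho(u,v\mid S)|=\frac{|\det\Sigma_{uS,vS}|}{\sqrt{\det\Sigma_{uS,uS}\det\Sigma_{vS,vS}}}\ge\frac{\xi^5}{(20M^2)^3}\ge\kappa,$$
provided that $C$ is large enough. The total failure probability is below $1/10$.

Let $\hat\Sigma\approx_{\kappa/5}\Sigma$. By Lemma 1, PC accepts every true independence and rejects independence for every critical triple. So it removes no true edge at levels $\ell\le2$. Two nonadjacent vertices are separated by the parents of one of them, so every false edge is removed by the end of level $2$. All degrees are then at most three, and the testing stops after $O(p^4)$ tests. No recorded triple is critical, so the v-structures are correct by cases 2 and 3. $\square$

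**Proof of (iii) of Theorem 2.** The first assertion follows from (3.1) and two applications of Lemma 1.

The empty graph is screened. Suppose that the current class has a screened member. Then all its members are screened, by Lemma 5. Consider an insertion $u\to v$ of strength above $\tau\ge3t$.

- If $v\in Z$, then $\Pi_v\subseteq Z$, so (3.2) forces $u\in Z$.
- If $v\in H$ and $u\in Z$, then (3.2) forces $\Pi_v$ to meet $H$.
- If $u,v\in H$, then $v$ has a parent in $H$ after the insertion.

In each case the result is screened.

A deletion can violate Definition 2 only by removing the last parent in $H$ of a vertex of $H$. By (3.2), such a deletion has strength at least $1-3t$. It is therefore never applied when $\tau\le1-3t$.

By Lemma 5, the insertions and deletions inside $Z$ at a screened class are exactly those of its induced class. Their strengths agree, because the parents of a vertex of $Z$ lie in $Z$. Thus a step inside $Z$ is a greedy step for $\hat\Sigma_{ZZ}$. Every other step leaves the induced class unchanged. When a phase ends, none of its operators inside $Z$ improves the score, so the same phase has ended for $\hat\Sigma_{ZZ}$. $\square$

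### 3.4. Proof of Theorem 3 stated in Subsection 2.4

Apply Algorithm 4 to Example 2 with $\gamma=1$ and $t=1/(8m)$, so that $3t=9/(8p)$. Fix an outcome for which the conclusions of Theorem 2(ii) hold. The assertion about PC then follows from Lemma 2.

Since $36p/t^2=256p^3$, Lemma 2 also gives $\hat\Sigma\approx_t\Sigma$ with the stated probability. Assume that this event occurs.

Every screened DAG $D$ has a vertex $h\in H$ with no parents, namely any source of $D[H]$. This vertex has no neighbor in $Z$.

**Proof of (i) of Theorem 3.** The partial correlations of $\Gamma=I+\mathbf 1\mathbf 1^\top$ given $S$ equal $1/(|S|+2)\ge1/m$. Those of $\hat\Sigma_{ZZ}$ are therefore at least $1/m-4t=4t$. So a forward phase on $\hat\Sigma_{ZZ}$ with threshold $3t$ ends at the complete graph.

The forward phase on $\hat\Sigma$ begins with a forward phase with threshold $3t$. By Theorem 2(iii), it reaches a screened class in which $Z$ is complete.

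Fix a member of this class and a vertex $h$ as above. By Lemma 5, we may reorder $Z$ arbitrarily. For every $z\in Z$ and $T\subseteq Z\setminus\{z\}$, we can thus insert $h\to z$ in a member with $\Pi_z=T$. The results differ in their skeletons or v-structures. They form $m2^{m-1}\ge2^{p/3}$ distinct classes. $\square$

**Proof of (ii) of Theorem 3.** By Theorem 2(iii), the forward phase ends at a screened class. In a member of that class, $h$ and $z_1$ have no common ancestor, so the empty set d-separates them. Deletions preserve this separation. In the true DAG, $a_1$ is an ancestor of every vertex, so no pair is separated by the empty set. $\square$

### 3.5. Proof of Theorem 4 stated in Subsection 2.4

Let $U$ contain two arcs, $(i,j)$ and $(j,i)$, for each edge $ij$ of $F$. Put $Z_0=\{y\}\cup U\cup W$, $Z=Z_0\cup\{x\}$ and $m=|Z|$. Let $c^*\ge1$ be the maximum size of a cut of $F$.

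Define a symmetric matrix $L$ on $U\cup W$ by $L_{si}=1$ and $L_{sj}=-1$ for each arc $s=(i,j)$. All entries not determined by this rule are zero. This signed incidence encoding of cuts is the one used by Alon and Naor [1]. For $T\subseteq U\cup W$, put
$$\varphi(T)=\sum_{(i,j)\in T\cap U}\bigl(2\cdot1_T(i)-2\cdot1_T(j)-1\bigr).$$
An arc contributes $1$ if it leaves $T\cap W$, and at most $-1$ otherwise. So $\varphi(T)$ is at most the size of the cut defined by $T\cap W$. Equality holds when $T\cap U$ consists of the arcs leaving that set. Hence $\max\varphi=c^*$.

Let $\varepsilon=(Km^2)^{-2}$, where $K$ is a large absolute integer, and let $\alpha=\varepsilon^5$. Define a symmetric matrix $\Gamma$ on $Z$ with unit diagonal as follows. For $i\in W$, $s\in U$ and distinct $v,v'\in U\cup W$, set
$$\Gamma_{vv'}=\varepsilon^3+\varepsilon^2L_{vv'},\qquad\Gamma_{yi}=\varepsilon^2,\qquad\Gamma_{ys}=\varepsilon^4/2,$$
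$$\Gamma_{xy}=\alpha,\qquad\Gamma_{xi}=\alpha\varepsilon^2/2,\qquad\Gamma_{xs}=\alpha/2.$$

We next factor $\Gamma$. Subtract the common term $\varepsilon^3$ from the off-diagonal entries inside $U\cup W$. At most $4m$ unordered pairs retain a nonzero entry $\beta$, and each has $|\beta|\le\varepsilon^2$. For each such pair, give $A$ a column with entries $\varepsilon$ and $\beta/\varepsilon$ in the two corresponding rows. Add one column equal to the rational number $\varepsilon^{3/2}$ on $U\cup W$ and zero elsewhere.

Then $A$ has at most $9m$ nonzero entries, and its absolute row sums are at most $m\varepsilon\le1/2$. Moreover $\Gamma=AA^\top+\operatorname{diag}(d)$ with $d\in[3/4,1]^m$. In particular, $\Gamma\succeq I/2$.

**Lemma 6.** *For $K$ large enough, the partial correlations of $\Gamma$ satisfy the following bounds. In each bound, $T\subseteq Z_0$ is any set disjoint from the displayed pair.*

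1. *$|\rho(u,v\mid T)|\ge\varepsilon^4/3$ for distinct $u,v\in Z_0$.*
2. *$|\rho(x,v\mid T)|\le2\alpha/3$ for $v\in U\cup W$.*
3. *$|\rho(x,y\mid T)-\alpha-\varepsilon^9\varphi(T)/4|\le\varepsilon^9/32$.*

*Proof.* All implied constants are absolute, and $m^3\varepsilon\le K^{-2}$. Write $\Gamma_{TT}=I+J$. Then $\|J\|\le2m\varepsilon^2$, so
$$\Gamma_{uv\mid T}=\Gamma_{uv}-\Gamma_{uT}\Gamma_{Tv}+\Gamma_{uT}J\Gamma_{Tv}+O\bigl(m^2\varepsilon^4\|\Gamma_{uT}\|\,\|\Gamma_{Tv}\|\bigr).\tag{3.3}$$
Here $\|\Gamma_{uT}\|\le2\sqrt m\,\varepsilon^2$ for $u\in Z_0\setminus T$, and $\|\Gamma_{xT}\|\le\sqrt m\,\alpha$.

(1) Conditional variances are at most one, so it suffices to bound the conditional covariances. For a pair consisting of $y$ and an arc $s=(i,j)$, equation (3.3) gives
$$\Gamma_{ys\mid T}=\varepsilon^4\bigl(\tfrac12-1_T(i)+1_T(j)\bigr)+O(m^2\varepsilon^5).$$
The bracket has absolute value at least $1/2$. Every other pair in $Z_0$ has $|\Gamma_{uv}|\ge\varepsilon^3$ and $\Gamma_{uv\mid T}=\Gamma_{uv}+O(m\varepsilon^4)$.

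(2) We have $|\Gamma_{xv\mid T}|\le\alpha/2+O(m\alpha\varepsilon^2)$. Both conditional variances are $1-O(m\varepsilon^4)$.

(3) Put $P=T\cap W$ and $R=T\cap U$. Then
$$\Gamma_{xT}\Gamma_{Ty}=\alpha\varepsilon^4\Bigl(\frac{|R|}4+\frac{|P|}2\Bigr),\qquad\Gamma_{xT}J\Gamma_{Ty}=\frac{\alpha\varepsilon^4}2\sum_{s\in R,\,i\in P}L_{si}+O(m^2\alpha\varepsilon^5).$$
By (3.3),
$$\Gamma_{xy\mid T}=\alpha\Bigl(1+\frac{\varepsilon^4}4\varphi(T)-\frac{\varepsilon^4}2|P|+O(m^3\varepsilon^5)\Bigr).$$
Also $\Gamma_{yy\mid T}=1-\varepsilon^4|P|+O(m^2\varepsilon^6)$ and $\Gamma_{xx\mid T}=1-O(m\alpha^2)$. On dividing by the two standard deviations, the terms in $|P|$ cancel. The remaining error is $O(m^3\varepsilon^{10})$, which is at most $\varepsilon^9/32$ for large $K$. $\square$

Apply Algorithms 3 and 4 with $\gamma=1/2$ and $t=\varepsilon^9/128$, and put
$$\tau_j=\alpha+\frac{(2j-1)\varepsilon^9}{8}\qquad(0\le j\le|E|).$$
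Then $m\le p\le30m$ and $3t<3\alpha/4<\tau_j<2\alpha<1-3t$. Theorem 2 gives the assertions on size, faithfulness and PC.

By Theorem 2(iii), it remains to study GES on $\hat\Sigma_{ZZ}$ with the thresholds $\tau_j$. The partial correlations of this matrix are within $4t=\varepsilon^9/32$ of those in Lemma 6.

While $x$ is isolated, every insertion inside $Z_0$ has strength at least $\varepsilon^4/4>2\alpha$. Every insertion at $x$ has strength below $2\alpha$. So the forward phase first reaches the class $\mathcal K$ in which $Z_0$ is complete and $x$ is isolated. Any other DAG with $x$ isolated can be completed to a member of $\mathcal K$ by improving insertions. Thus $\mathcal K$ has the highest score among the classes with $x$ isolated.

At $\mathcal K$, the insertion $x\to y$ is available with every parent set $T\subseteq U\cup W$. Its strength is within $\varepsilon^9/16$ of $\alpha+\varepsilon^9\varphi(T)/4$. The insertion $y\to x$ has the strength of the case $T=\emptyset$, for which $\varphi(T)=0<c^*$. All other insertions have strength below $3\alpha/4$.

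Since $\varphi$ takes integer values, every strongest insertion at $\mathcal K$ is $x\to y$ with $\varphi(T)=c^*$. Its strength $\sigma$ satisfies
$$\bigl|\sigma-\alpha-\varepsilon^9c^*/4\bigr|\le\varepsilon^9/16.\tag{3.4}$$

**Proof of (i) of Theorem 4.** The run begins with a forward phase with threshold $\tau_0$. By (3.4), $\sigma>\tau_0$, so the insertion just described is applied. Each $v\in T$ then lies in a v-structure $x\to y\leftarrow v$. The other vertices of $W$ are children of $y$ in the resulting DAG. So the parents of $y$ in $W$ in the CPDAG are exactly $T\cap W$. This set defines a cut of size at least $\varphi(T)=c^*$. $\square$

**Proof of (ii) of Theorem 4.**

**(If)** Suppose that $c^*\ge j$. Then $\sigma>\tau_j$ by (3.4), so the run moves to a class that scores higher than $\mathcal K$. Every later step raises the score. Hence $x$ is never isolated in $Z$ again, in either phase.

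**(Only if)** Suppose that $c^*\le j-1$. Then $\sigma<\tau_j$ by (3.4), so the restricted forward phase ends at $\mathcal K$. The backward phase adds no edges, and $x$ remains isolated in $Z$. $\square$

## References

[1] N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.* 35, 2006.

[2] S. A. Andersson, D. Madigan and M. D. Perlman. A characterization of Markov equivalence classes for acyclic digraphs. *Ann. Statist.* 25, 1997.

[3] D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. *UAI*, 1995.

[4] D. M. Chickering. Optimal structure identification with greedy search. *J. Mach. Learn. Res.* 3, 2002.

[5] D. M. Chickering. Statistically efficient greedy equivalence search. *UAI*, 2020.

[6] D. M. Chickering, D. Heckerman and C. Meek. Large-sample learning of Bayesian networks is NP-hard. *J. Mach. Learn. Res.* 5, 2004.

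[7] D. M. Chickering and C. Meek. Selective greedy equivalence search: finding optimal Bayesian networks using a polynomial number of score evaluations. *UAI*, 2015. arXiv:1506.02113.

[8] C. K. Chow and C. N. Liu. Approximating discrete probability distributions with dependence trees. *IEEE Trans. Inform. Theory* 14, 1968.

[9] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 1, 2001.

[10] A. Ejaz and E. Bareinboim. Less greedy equivalence search. *NeurIPS*, 2025. arXiv:2506.22331.

[11] R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *J. Comput. System Sci.* 63, 2001.

[12] Y. Ishai, A. Sahai and D. Wagner. Private circuits: securing hardware against probing attacks. *CRYPTO*, 2003.

[13] P. Nandy, A. Hauser and M. H. Maathuis. High-dimensional consistency in score-based and hybrid structure learning. *Ann. Statist.* 46, 2018. arXiv:1507.02608.

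[14] A. Nazaret and D. Blei. Extremely greedy equivalence search. *UAI*, 2024. arXiv:2502.19551.

[15] C. H. Papadimitriou. *Computational Complexity*. Addison-Wesley, 1994.

[16] J. T. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. *J. ACM* 27, 1980.

[17] P. Spirtes, C. Glymour and R. Scheines. *Causation, Prediction, and Search*, 2nd ed. MIT Press, 2000.

[18] S. Sullivant, K. Talaska and J. Draisma. Trek separation for Gaussian graphical models. *Ann. Statist.* 38, 2010.

[19] C. Uhler, G. Raskutti, P. Bühlmann and B. Yu. Geometry of the faithfulness assumption in causal inference. *Ann. Statist.* 41, 2013.

[20] T. Verma and J. Pearl. Equivalence and synthesis of causal models. *UAI*, 1990.

[21] J. Zhang, K. Shiragur and C. Uhler. Membership testing in Markov equivalence classes via independence queries. *AISTATS*, 2024.
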